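# What Triply Stochastic Gradients Can Learn about the Kernel Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Triply Stochastic Gradient Descent (triply SGD; Li et al, 2017) trains $l_p$ Multiple Kernel Learning (MKL) models by sampling data, a kernel and random features. It reads the kernel weights off the norms of its iterates. We ask how much its stochastic gradients reveal about these weights. Consider $m$ kernels, $T$ iterations, batches of $B$ points, regularization $\lambda$ and $p>1$. We prove that the best worst-case objective error is of order $m^{1-1/p}\sqrt{m/T}/(\lambda B)$ when $B\ge2$ and $T$ is large, and that it does not vanish when $B=1$. A new debiased weight rule attains this rate. The squared pointwise error also scales as $T^{-1/2}$, so no way of computing the norms gives the uniform $O(1/T)$ guarantee known for fixed weights. We then analyze the original rule with norms computed from the stored coefficients. Its worst-case limiting error is of order $\min\{1,m^{1-1/p}/(\lambda B)\}$, however long it runs. For $p=1$, in contrast, two points per batch make it consistent.

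## 1 INTRODUCTION

Multiple Kernel Learning fits a predictor together with one weight for each of several kernels. The usual solvers work with exact kernel values. Examples are alternating minimization (Xu et al, 2010; Kloft et al, 2011), online methods (Orabona et al, 2012) and mirror descent with sampled kernels (Afkanpour et al, 2013).

Random features (Rahimi and Recht, 2007) avoid kernel matrices. One can fix a pool of features for each kernel, as Shen et al (2019) do. Doubly SGD (Dai et al, 2014) instead draws new features in every iteration, and for fixed kernel weights its squared error is $O(1/T)$. Li et al (2017) added a randomly drawn kernel and set the weights from the norms of the current decision functions. They stated the same rate for the result, triply SGD.

There is a difficulty in this last step. An average of random features can approach a function pointwise while its norm is made up of sampling noise. It is therefore unclear whether the iterates carry the information that the weights require. To our knowledge this question has not been studied. The closest lower bounds (Cesa-Bianchi et al, 2015) count entries of a single kernel matrix and involve no weights.

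Our answer has two parts:

1. We find the minimax rate of $l_p$ MKL from triply stochastic gradients. For large $T$ it is sharp in $T$, $m$, $B$ and $\lambda$. The lower bound covers every method that sees the data only through these gradients, and the upper bound comes from a new weight rule.
2. We determine the worst-case limiting error of the coefficient-norm rule for every batch size. We prove almost sure convergence, and identify the limit, for single points and for large batches. We also prove consistency for $p=1$.

Section 2 gives the background. Sections 3 and 4 derive the two weight rules, Section 5 analyzes them, and Section 6 works out an example. The appendix contains the remaining proofs.

## 2 PRELIMINARIES

### 2.1 MULTIPLE KERNEL LEARNING

Let $k_1,\dots,k_m$ be kernels with reproducing kernel Hilbert spaces (RKHS) $\mathcal H_r$, where $m\ge2$. Let $L(F)=\mathbb E\,l(F(x),y)$ and $\Delta_p=\{\beta\ge0:\|\beta\|_p\le1\}$, with $1\le p<\infty$. The $l_p$ MKL problem is to minimize

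$$R(f,\beta)=L\Big(\sum_r f_r\Big)+\frac\lambda2\sum_r\frac{\|f_r\|^2}{\beta_r},\qquad f_r\in\mathcal H_r,\quad\beta\in\Delta_p .$$

A zero weight forces $f_r=0$. Put $J(\beta)=\min_fR(f,\beta)$, and let $F_\beta$ be the corresponding predictor. The minimum of $J$ is $J_*$. We fix a minimizer $\beta^*$ with $\|\beta^*\|_p=1$ and write $F_*=F_{\beta^*}$. We also use

$$s=\frac p{p-1},\qquad \mu=m^{1-1/p}=\max_{\beta\in\Delta_p}\sum_r\beta_r .$$

For a predictor $F$, define

$$e=l'(F(x),y),\qquad g_r=\mathbb E[e\,k_r(x,\cdot)],\qquad \Gamma_r=\|g_r\|^2 .$$

Residuals $e$ and full predictors are measured in $L^2$ of the data distribution, and elements of $\mathcal H_r$ in the RKHS norm. The minimizer for fixed $\beta$ is characterized by

$$f_r=-\beta_r\,g_r(F_\beta)/\lambda. \tag{1}$$

### 2.2 TRIPLY STOCHASTIC FUNCTIONAL GRADIENTS

Each kernel has a representation $k_r(x,x')=\mathbb E_{\omega\sim\mathbb P_r}\phi_\omega(x)\phi_\omega(x')$. Algorithm 1 is triply SGD with step size $1/(\nu t)$ and with the weight rule left open. The pseudocode of Li et al (2017) has $B=d=1$. Their experiments use $B=2^{15}$ and $d=2^{13}$.

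**Algorithm 1** TriplySGD

Set $F_0=0$. For $t=1,\dots,T$:

1. Choose $\beta_t\in\Delta_p$ from the past.
2. Sample a kernel $r_t$ uniformly, $B$ points $(x_b,y_b)$, and $d$ features $\omega_j\sim\mathbb P_{r_t}$.
3. Set $z_{bj}=l'(F_{t-1}(x_b),y_b)\,\phi_{\omega_j}(x_b)$ and $\bar z_j=\frac1B\sum_bz_{bj}$.
4. Set $\Xi_t=-\frac{\beta_{t,r_t}}{\nu d}\sum_j\bar z_j\phi_{\omega_j}$ and $F_t=(1-\frac1t)F_{t-1}+\frac1t\Xi_t$.

Write $e_t,g_{t,r},\Gamma_t$ for the quantities at $F_{t-1}$, and $\mathbb E_t$ for expectation given the past. Every kernel shrinks in every step but only one is updated, so the effective regularization is $\lambda=m\nu$:

$$\mathbb E_t\Xi_t=-\frac1\lambda\sum_r\beta_{t,r}\,g_{t,r}.$$

The functions $z_{bj}\phi_{\omega_j}$ are the stochastic functional gradients. We call a procedure a *gradient method* if it sees the data only through the $\omega_j$ and $z_{bj}$. It may choose the kernel and the predictor of each step adaptively, and may use unlimited computation. Algorithm 1 is a gradient method whenever its weights are computed from its current or past decision functions.

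## 3 STOCHASTIC GRADIENTS FOR THE KERNEL WEIGHTS

Replacing $L$ by its tangent at $F_\beta$ and minimizing over $f$ gives

$$J(\beta')\ge J(\beta)-\frac1{2\lambda}\langle\beta'-\beta,\Gamma(F_\beta)\rangle. \tag{2}$$

The residual of $F_\beta$, and hence $\Gamma(F_\beta)$, is continuous in $\beta$ (Appendix A). So $J$ is convex with gradient $-\Gamma(F_\beta)/(2\lambda)$, as in Rakotomamonjy et al (2008). In particular, $\beta$ is optimal exactly when it maximizes $\langle\cdot,\Gamma(F_\beta)\rangle$ over $\Delta_p$.

This gradient is quadratic in the data distribution, since $\Gamma_r=\mathbb E_\omega(\mathbb E[e\,\phi_\omega(x)])^2$. One iteration offers two estimates of it, the second requiring $B\ge2$:

$$v_t=\frac1d\sum_j\bar z_j^{\,2},\qquad U_t=\frac1{dB(B-1)}\sum_j\sum_{b\ne b'}z_{bj}z_{b'j}.$$

Suppose $k_r(x,x)=1$. Given the past and $r_t=r$, the mean of $U_t$ is $\Gamma_{t,r}$. The mean of $v_t$ is

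$$V_{t,r}=\frac{(B-1)\Gamma_{t,r}+\|e_t\|^2}{B}. \tag{3}$$

These are analogues of the biased and unbiased statistics used in kernel two-sample tests (Gretton et al, 2012; Zaremba et al, 2013). When $B=1$, (3) does not depend on $r$.

## 4 TWO WEIGHT RULES

Li et al (2017) take $\beta_r\propto\|f_r\|^{2/(p+1)}$, where $f_r$ is the part of the iterate built from kernel $r$. For a Gaussian kernel this norm is infinite: functions in its RKHS vanish at infinity, while nonzero sums of cosines do not.

The natural substitute is the Euclidean norm of the coefficients. It can also be exact. If each $\mathbb P_r$ is uniform on $N$ linearly independent features, the squared RKHS norm is $N$ times the sum of squared coefficients until a feature repeats. Cancelling common factors gives Algorithm 2. We start it from positive values, because a zero norm would stay zero forever.

**Algorithm 2** NormRule

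Start with $n_r=1$ for all $r$. In iteration $t$:

1. Use $\beta_{t,r}\propto n_r^{1/(p+1)}$, normalized so that $\|\beta_t\|_p=1$.
2. Add $\beta_{t,r_t}^2v_t$ to $n_{r_t}$.

Our second rule, for $p>1$ and $B\ge2$, accumulates $U_t$ instead. The sums may be negative, so we pass them through a smoothed positive part. Set

$$\delta=2(s+1)+\frac{\sqrt{T/m}}B,\qquad \rho(a)=\sqrt{a^2+4\delta^2},\qquad \psi(a)=\frac{a+\rho(a)}2,$$

and let $\Phi(Y)=\big(\sum_r\psi(Y_r)^s\big)^{1/s}$.

**Algorithm 3** DebiasedRule

Start with $Y=0\in\mathbb R^m$. In iteration $t$:

1. Use $\beta_{t,r}=\partial_r\Phi(Y)=\big(\psi(Y_r)/\Phi(Y)\big)^{s-1}\psi'(Y_r)$.
2. Add $U_t$ to $Y_{r_t}$.

Since $0<\psi'<1$, these weights lie in $\Delta_p$. The rule stores $m$ numbers and evaluates no additional features.

As in Dai et al (2014), we compare the iterate with a function that does lie in the RKHS:

$$\bar\beta_T=\frac1T\sum_t\beta_t,\qquad h_{T,r}=-\frac1{\lambda T}\sum_t\beta_{t,r}\,g_{t,r},\qquad H_T=\sum_rh_{T,r}.$$

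## 5 ANALYSIS

We take $0<\lambda\le1$ and make the following assumptions.

A1. The loss is convex in its first argument, $|l'|\le1$, $l'$ is 1-Lipschitz, and $L(0)$ is finite.

A2. $k_r(x,x)=1$ and $|\phi_\omega(x)|\le\sqrt2$.

A3. (For Algorithm 2 only.) There is $\sigma>0$ such that $\|e\|\ge\sigma$ whenever $|F|\le2/\nu$.

The logistic loss with random Fourier features satisfies all three. Below, $c_p$ and $C_p$ are positive constants that depend only on $p$.

We have $|\Xi_t|,|F_t|\le2/\nu$, and $F_T-H_T$ is an average of bounded martingale differences. Hence

$$\mathbb E|F_T(x)-H_T(x)|^2\le\frac4{\nu^2T}. \tag{4}$$

Also $F_T-H_T\to0$ almost surely at each $x$, and therefore in $L^2$ by Fubini's theorem and bounded convergence.

**Theorem 5.1 (Rate of the Debiased Rule)** *Let $p>1$ and $B\ge2$, and put*

$$\varepsilon_T=\frac{\mu}{\lambda B}\sqrt{\frac mT},\qquad \varepsilon_T'=\frac{m^2\ln(1+T)}{\lambda^2T}.$$

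*Algorithms 1 and 3 satisfy, for every $x$,*

$$\mathbb E J(\bar\beta_T)-J_*\le C_p(\varepsilon_T+\varepsilon_T'),\qquad \mathbb E|F_T(x)-F_*(x)|^2\le C_p\frac\mu\lambda(\varepsilon_T+\varepsilon_T').$$

**Theorem 5.2 (Lower Bound)** *Let $p>1$, $B\ge2$, $d\ge1$ and $T\ge m$. There are kernels and a loss satisfying A1–A3 with the following property. For every gradient method that outputs $\hat\beta\in\Delta_p$ after $T$ steps, some data distribution gives*

$$\mathbb E J(\hat\beta)-J_*\ge c_p\,\varepsilon_T .$$

*If the method has the form of Algorithm 1, then for some distribution and some $x$,*

$$\mathbb E|F_T(x)-F_*(x)|^2\ge c_p\frac\mu\lambda\,\varepsilon_T .$$

*For $B=1$, both bounds hold with $\mu/\lambda$ in place of $\varepsilon_T$.*

**Remarks.** The two theorems match once $\sqrt T/\ln(1+T)\ge m^{3/2}B/(\lambda\mu)$. Drawing more features per iteration does not improve the rate.

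The $O(1/T)$ bound of Li et al (2017) assumes that the inverse weights are bounded over all tuples $(f_r)$. No constant does this, since one $f_r$ can be arbitrarily small. Small weights are not the only obstacle, however. In our hard instances the optimal weights are within a factor $4^{1/(p-1)}$ of each other.

Theorem 5.2 is a worst-case statement. Its instances depend on $T$ and use a linear loss. It does not cover methods that set the weights from further information about the data points, such as exact kernel values or per-kernel predictions.

**Theorem 5.3 (Limit of the Norm Rule)** *Algorithms 1 and 2 behave as follows, almost surely.*

*(i) If $p>1$ and $B=1$, then $\beta_t$ converges to the uniform weights $\beta^\circ=m^{-1/p}\mathbf 1$, whatever the data.*

*(ii) If $p>1$ and $B-1\ge2s\mu/\lambda$, then $\beta_t$ converges to the unique $\beta^\circ$ with $\|\beta^\circ\|_p=1$ and*

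$$\beta^\circ_r\propto\Big(\Gamma_r(F_{\beta^\circ})+\frac{\|e(F_{\beta^\circ})\|^2}{B-1}\Big)^{1/(p-1)}. \tag{5}$$

*This limit satisfies $J(\beta^\circ)-J_*\le\frac{\mu-1}{2\lambda(B-1)}$. It is optimal only if it is uniform.*

*(iii) If $p=1$ and $B\ge2$, then $R(h_T,\bar\beta_T)\to J_*$. In particular $J(\bar\beta_T)\to J_*$.*

*In cases (i) and (ii), $F_T(x)\to F_{\beta^\circ}(x)$ almost surely for each $x$.*

**Remarks.** In case (i), triply SGD ends at a solution for the plain sum of the kernels. In case (ii), noise adds the same offset to every kernel's score, which rewards a large $\sum_r\beta_r$. For $p=1$ this sum is constant, and that is why case (iii) is exact.

**Proof outline.** We treat the predictor and the weights as two players. This view is familiar from best-response dynamics (Hofbauer and Sorin, 2006) and conditional gradient methods (Bach, 2015; Abernethy and Wang, 2017). Lemma 5.4 controls the predictor in $L^2$, where random features cause no trouble. Lemma 5.5 reduces the total error to the regret

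$$\mathrm{Reg}_T=\sum_{t\le T}\langle\beta^*-\beta_t,\Gamma_t\rangle,$$

and Lemma 5.6 bounds this regret for Algorithm 3. After a change of variables, Algorithm 2 turns out to be a best response to a weighted average of the past vectors $V_t$. The averaging weights decrease, which lets us apply Lemma 5.4 again. Full proofs are in the appendix.

**Lemma 5.4** *Fix $\beta^\circ\in\Delta_p$, and mark quantities at $F^\circ=F_{\beta^\circ}$ by $\circ$. Let*

$$D(F)=L(F)-L(F^\circ)-\langle e^\circ,F-F^\circ\rangle\ge0.$$

*For every weight rule there are bounded martingale differences $\xi_t$ such that*

$$\begin{aligned}2\lambda\big[tD(F_t)-(t-1)D(F_{t-1})\big]\le{}&-\lambda\|e_t-e^\circ\|^2-\sum_r\beta_{t,r}\|g_{t,r}-g_r^\circ\|^2\\&-\langle\beta_t-\beta^\circ,\Gamma_t-\Gamma^\circ\rangle+\xi_t+\frac{16\lambda}{\nu^2t}.\end{aligned}$$

**Lemma 5.5** *With $\xi_t$ taken at $\beta^\circ=\beta^*$,*

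$$R(h_T,\bar\beta_T)-J_*\le\frac{\mathrm{Reg}_T+\sum_t\xi_t}{\lambda T}+\frac{16(1+\ln T)}{\nu^2T}+\|F_T-H_T\|^2 .$$

**Lemma 5.6** *Algorithm 3 satisfies $\mathbb E\,\mathrm{Reg}_T\le C_p\big(\mu\sqrt{mT}/B+m^2\ln(1+T)\big)$.*

## 6 AN EXAMPLE WITH GAUSSIAN KERNELS

The bias of the norm rule already reaches its worst order on two data points.

**Theorem 6.1 (Limiting Error of the Norm Rule)** *Let $p>1$ and $B\ge1$. If $l\ge0$ and $L(0)\le1$, then almost surely*

$$\limsup_t J(\beta_t)-J_*\le C_p\min\{1,\mu/(\lambda B)\}.$$

*For some problem with Gaussian kernels and the logistic loss, almost surely*

$$\liminf_t J(\beta_t)-J_*\ge c_p\min\{1,\mu/(\lambda B)\}.$$

**Proof:** If $B-1\ge2s\mu/\lambda$, the upper bound follows from Theorem 5.3(ii). Otherwise $\mu/(\lambda B)\ge1/(2s+1)$, and it follows from $0\le J\le1$.

For the lower bound, let $y=\pm1$ be uniform and $x=(y,0)$. Put $\eta=\min\{\lambda/4,(\mu-1)/B\}$. Let $k_1$ be the Gaussian kernel on the first coordinate with value $1-2\eta$ between the two points. Let the other kernels be Gaussian on the second coordinate. For every predictor,

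$$\Gamma_1=(1-\eta)(\mathbb Ee)^2+\eta(\mathbb E[ey])^2,\qquad \Gamma_r=(\mathbb Ee)^2\quad(r>1).$$

By (3), $V_{t,1}\le(1+(B-1)\eta)V_{t,r}\le\mu V_{t,r}$. Relation (9) in Appendix D then gives $\limsup(\beta_{t,1}/\beta_{t,r})^p\le\mu^s=m$. Since $\|\beta_t\|_p=1$, we get $\limsup\beta_{t,1}^p\le2/3$.

Now take the weights $(1,0,\dots,0)$. Equation (1) is solved by a predictor equal to $ay$ on the data, where $a=\eta/(\lambda(1+\exp a))\le1/8$. At this predictor, $\Gamma_1=\eta/(1+\exp a)^2\ge\eta/5$ and $\Gamma_r=0$ for $r>1$. By (2),

$$J(\beta)-J_*\ge(1-\beta_1)\,\eta/(10\lambda).$$

The claim follows because $\mu-1\ge(1-2^{-1/s})\mu$. □

**Observation.** *The usual stability bound for regularized empirical risk minimization on $B$ examples has order $\mu/(\lambda B)$ (Shalev-Shwartz et al, 2009). In the worst case, an endless run of the norm rule does not improve on the guarantee available from one of its batches.*

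## 7 CONCLUSION

Triply stochastic gradients reveal the kernel weights more slowly than they reveal a predictor with fixed weights. In the worst case, one point per batch reveals nothing about the weights. Two or more points give error of order $T^{-1/2}$, and the debiased rule attains this. The coefficient-norm rule stops at an error set by the batch size, unless $p=1$. Theorem 6.1 bounds this error for all $B$, but we have not proved that the weights themselves converge when $p>1$ and $1<B<1+2s\mu/\lambda$.

## APPENDIX

### A PROOFS OF LEMMAS 5.4 AND 5.5

By A1 and A2, $\Gamma_r\le1$ and $\|g_r-g_r^\circ\|\le\|e-e^\circ\|$. Expanding the squares gives

$$2\sum_r\langle g_r-g_r^\circ,\beta_rg_r-\beta_r^\circ g_r^\circ\rangle=\langle\beta-\beta^\circ,\Gamma-\Gamma^\circ\rangle+\sum_r(\beta_r+\beta_r^\circ)\|g_r-g_r^\circ\|^2. \tag{6}$$

At $F=F_\beta$, the left side equals $-2\lambda\langle e-e^\circ,F-F^\circ\rangle$ by (1). This is at most $-2\lambda\|e-e^\circ\|^2$ by A1. Thus $2\lambda\|e-e^\circ\|^2\le\|\beta-\beta^\circ\|_1$, which is the continuity used in Section 3.

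**Lemma 5.4.** The functional $D$ is 1-smooth and $|\Xi_t-F_{t-1}|\le4/\nu$. Hence

$$\begin{aligned}tD(F_t)-(t-1)D(F_{t-1})\le{}&\big[D(F_{t-1})-\langle e_t-e^\circ,F_{t-1}-F^\circ\rangle\big]\\&+\langle e_t-e^\circ,\Xi_t-F^\circ\rangle+\frac8{\nu^2t}.\end{aligned}$$

The bracket equals $-[L(F^\circ)-L(F_{t-1})-\langle e_t,F^\circ-F_{t-1}\rangle]$. By A1 it is at most $-\frac12\|e_t-e^\circ\|^2$.

Put $\xi_t=2\lambda\langle e_t-e^\circ,\Xi_t-\mathbb E_t\Xi_t\rangle$. By (1) and the reproducing property, $2\lambda\langle e_t-e^\circ,\mathbb E_t\Xi_t-F^\circ\rangle$ is the negative of (6), taken at $\beta_t$ and $F_{t-1}$. Multiply the display by $2\lambda$ and drop the terms $-\beta_r^\circ\|g_{t,r}-g_r^\circ\|^2$. □

**Lemma 5.5.** Take $\beta^\circ=\beta^*$. Completing the square gives $R(h_T,\bar\beta_T)-J_*=D(H_T)+Q$, where

$$2\lambda Q=\sum_r\frac{\|\lambda h_{T,r}+\bar\beta_{T,r}\,g_r^*\|^2}{\bar\beta_{T,r}}+\langle\beta^*-\bar\beta_T,\Gamma^*\rangle\ge0 .$$

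By Cauchy–Schwarz, the first sum is at most $\frac1T\sum_{t,r}\beta_{t,r}\|g_{t,r}-g_r^*\|^2$. Adding Lemma 5.4, summed over $t$, gives

$$2\lambda T\,(D(F_T)+Q)\le\mathrm{Reg}_T+\sum_t\xi_t+16\lambda(1+\ln T)/\nu^2 .$$

Finally, smoothness and $\|e(F_T)-e^*\|^2\le2D(F_T)$ give $D(H_T)\le2D(F_T)+\|F_T-H_T\|^2$. Since $Q\ge0$, the lemma follows. □

### B PROOFS OF LEMMA 5.6 AND THEOREM 5.1

**Lemma 5.6.** We have $|U_t|\le2$. Fix one feature, and let the $z_{bj}$ have mean $a$ and variance $\kappa$, so that $a^2+\kappa\le2$. The second moment of their U-statistic is

$$a^4+\frac{4a^2\kappa}B+\frac{2\kappa^2}{B(B-1)}\le4a^2+\frac{16}{B^2}.$$

Jensen's inequality over the $d$ features gives

$$\mathbb E_t[U_t^2\mid r_t=r]\le4\Gamma_{t,r}+16/B^2. \tag{7}$$

Write $\rho_r=\rho(Y_r)$ and $\beta_r=\partial_r\Phi(Y)$. Since $\psi'=\psi/\rho$,

$$\partial_r\ln\beta_r=\frac{s-(s-1)(\psi(Y_r)/\Phi)^s}{\rho_r}-\frac{Y_r}{\rho_r^2}\in\Big[0,\frac{s+1}{\rho_r}\Big].$$

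Also $\rho\ge2\delta\ge4(s+1)\ge8$, and $\rho$ is 1-Lipschitz. When $Y_r$ moves by at most 2, $\beta_r$ therefore grows by a factor of at most $\exp(1/2)$, and $\rho_r$ keeps at least $3/4$ of its value. Let $\mathbf 1_r$ be the $r$th unit vector. For $|U|\le2$, Taylor's theorem gives

$$\Phi(Y+U\mathbf 1_r)\le\Phi(Y)+\beta_rU+\frac{3s\beta_rU^2}{\rho_r},\qquad \ln\frac{\psi(Y_r+U)}{\psi(Y_r)}\ge\frac U{\rho_r}-\frac{U^2}{\rho_r^2}.$$

Let $A_r=\mathbb E\sum_t\Gamma_{t,r}/\rho_{t,r}$, where $\rho_{t,r}$ is taken before step $t$. Sum the first inequality over $t$ and take expectations. Using (7), $\Phi(0)=\delta\mu$ and $\langle\beta^*,Y\rangle\le\Phi(Y)$, we obtain

$$\mathbb E\,\mathrm{Reg}_T\le m\delta\mu+\frac{24s\mu T}{B^2\delta}+12s\sum_rA_r .$$

Treat the second inequality in the same way. Since $\psi(0)=\delta$ and $\psi(Y_r)\le\delta+2T$,

$$m\ln(1+T)\ge\frac{A_r}2-\frac{4T}{B^2\delta^2}\ge\frac{A_r}2-4m .$$

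Substituting this bound and the value of $\delta$ proves the lemma. □

**Theorem 5.1.** Lemmas 5.5 and 5.6, together with (4), give

$$\mathbb ER(h_T,\bar\beta_T)-J_*\le C_p(\varepsilon_T+\varepsilon_T').$$

This implies the first claim.

For the second, let $q=2p/(p+1)$ and $\|f\|_q=(\sum_r\|f_r\|^q)^{1/q}$. Hölder's inequality gives $\min_\beta R(f,\beta)=L(\sum_rf_r)+\frac\lambda2\|f\|_q^2$. For $1<q\le2$, half the squared norm of an $L^q$ space is $(q-1)$-strongly convex (Ball et al, 1994). An $l_q$ sum of Hilbert spaces embeds isometrically in such a space. So the minimizer $f^*$ satisfies

$$|H_T(x)-F_*(x)|^2\le\mu\|h_T-f^*\|_q^2\le\frac{2\mu}{\lambda(q-1)}\big(R(h_T,\bar\beta_T)-J_*\big).$$

Take expectations and use (4). □

### C PROOF OF THEOREM 5.2

We combine two standard devices, a mixture over hidden signs and Assouad's method (Tsybakov, 2009).

**The instances.** Let $x\in\{\pm1\}^{m\times N}$, with $N$ a large multiple of 4. The features of kernel $r$ are the coordinates $x_{r,i}$, with $i$ uniform. The loss is $l(a,y)=-ya$.

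An instance is specified by signs $\tau_{r,i}$ and a vector $u\in\{\frac14,1\}^m$. Draw independently a uniform label $y=\pm1$ and signs $a_r$ with means $\gamma\sqrt{u_r}$, and set

$$x_{r,i}=\tau_{r,i}\,y\,a_r .$$

Then $\Gamma_r=\gamma^2u_r$ for every predictor, and

$$J(\beta)-J_*=\frac{\gamma^2}{2\lambda}\big(\|u\|_s-\langle\beta,u\rangle\big). \tag{8}$$

Choose $\tau$ uniformly at random. Split the kernels into $m'=\lfloor m/2\rfloor$ pairs, and independently assign the values $\frac14$ and $1$ within each pair in random order. A leftover kernel gets $u_r=1$. Take $\gamma^2=\sqrt{m'/T}/(4B)$ if $B\ge2$, and $\gamma=1$ if $B=1$.

**The information in the gradients.** A step on kernel $r$ reveals $z_{bj}=-\tau_{r,\omega_j}a_r^{(b)}$. Consider an ideal experiment in which every drawn feature receives a fresh sign. It can be coupled with the real one unless an index repeats, which has probability at most $(Td)^2/N$.

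In the ideal experiment, the matrix $z$ is determined by its first column and by independent uniform signs. With $\gamma_r=\gamma\sqrt{u_r}$, the first column has density

$$\tfrac12\prod_b(1+\gamma_rz_b)+\tfrac12\prod_b(1-\gamma_rz_b)$$

relative to the uniform law. Its $\chi^2$ divergence from that law is $\sum_{i\ge1}\binom B{2i}\gamma_r^{4i}$. This is zero for $B=1$. For $B\ge2$ it is at most $\cosh(B\gamma^2)-1\le B^2\gamma^4$.

Relative entropy is at most $\chi^2$. By the chain rule, the mutual information between $u$ and the whole transcript is therefore at most $m'/16$, even for adaptive queries.

**The resulting error.** Let $\pi$ be the posterior mean of $u$. On pair $i$ it equals $(\frac58+\frac38\theta_i,\ \frac58-\frac38\theta_i)$, where $(1\pm\theta_i)/2$ are the posterior probabilities of the two orders. Independence of the pairs and Pinsker's inequality give $\sum_i\mathbb E\theta_i^2/2\le m'/16$. Hence $\sum_i\mathbb E|\theta_i|\le m'/2$.

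The function $G(\theta)=(\frac58+\frac38\theta)^s+(\frac58-\frac38\theta)^s$ is even and strictly convex. With $\kappa=(G(1)-G(0))/2>0$, it follows that

$$\mathbb E\|\pi\|_s^s\le\|u\|_s^s-\kappa m'.$$

Here $\|u\|_s\le\mu$ is not random, and $m'\ge m/3$. By Hölder's inequality and concavity,

$$\mathbb E\langle\hat\beta,u\rangle\le\mathbb E\|\pi\|_s\le\|u\|_s-\frac{\kappa\mu}{3s}.$$

For large $N$, the coupling costs at most half of this deficit. Some fixed $(\tau,u)$ thus has

$$\|u\|_s-\mathbb E\langle\hat\beta,u\rangle\ge\frac{\kappa\mu}{6s},$$

and (8) gives the first claim.

For the second claim, apply this to $\hat\beta=\bar\beta_T$. Choose $x$ with $\frac1N\sum_i\tau_{r,i}x_{r,i}=\sqrt{u_r}$ for every $r$. Then $g_r(x)=-\gamma u_r$, so

$$F_*(x)-\mathbb EF_T(x)=\frac\gamma\lambda\big(\|u\|_s-\mathbb E\langle\bar\beta_T,u\rangle\big)\ge\frac{\kappa\gamma\mu}{6s\lambda}.$$

Squaring and applying Jensen's inequality completes the proof. □

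### D PROOF OF THEOREM 5.3

All statements in this section hold almost surely. Implicit constants may depend on the problem and on the sample path.

**Averaging weights.** Let $n_t$ be the state of Algorithm 2 after step $t$. Put

$$w_t=\Big(\sum_rn_{t-1,r}^{p/(p+1)}\Big)^{-2/p},\qquad S_T=\sum_{t\le T}w_t ,$$

so that $\beta_{t,r}^2=w_t\,n_{t-1,r}^{2/(p+1)}$. The sequence $w_t\le1$ is predictable and nonincreasing.

Since $n_{t,r}\le1+2t$, we have $w_t\ge1/(m^2(1+2t))$, and so $S_T\to\infty$. The increments of $\sum_rn_{t,r}$ are bounded, and by (3) and A3 their conditional means are at least $\sigma^2/(Bm^3)$. This sum therefore grows linearly, and $w_t=O(t^{-2/(p+1)})$.

Let $\mathrm{Err}_T$ denote any quantity of the form

$$O\Big(1+\sum_{t\le T}(w_t^2+w_t/t)\Big)+\sum_{t\le T}w_t\xi_t',$$

with bounded martingale differences $\xi_t'$. Since $\sum_tw_t^2/S_t^2<\infty$, martingale convergence and Kronecker's lemma give $\mathrm{Err}_T=o(S_T)$. For $p=1$ we have $w_t=O(1/t)$, and then $\mathrm{Err}_T=O(1)$.

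**Change of variables.** Define

$$Z_r=\tfrac{p+1}{p-1}\,n_r^{(p-1)/(p+1)},\quad P(Z)=\|Z\|_s\qquad(p>1),$$

$$Z_r=\ln n_r,\quad P(Z)=2\ln\sum_r\exp(Z_r/2)\qquad(p=1).$$

In both cases $P$ is convex, $\beta_{t+1}=\nabla P(Z_t)$, and $dZ_r/dn_r=n_r^{-2/(p+1)}$. One step multiplies $n_{r_t}$ by at most $1+2w_t$. Hence

$$Z_t-Z_{t-1}=w_tv_t\mathbf 1_{r_t}+O(w_t^2),\qquad \|\beta_{t+1}-\beta_t\|_\infty\le2w_t .$$

Summing the first relation gives

$$Z_T=\frac1m\sum_tw_tV_t+o(S_T),\qquad V_{t,r}\ge\frac{\sigma^2}B. \tag{9}$$

For $p>1$ we have $\beta_{T+1,r}^p\propto Z_{T,r}^s$, so (9) controls the ratios of the weights. If $B=1$, all coordinates of $V_t$ are equal. This proves the convergence of the weights in (i).

**The main inequality.** Let $B\ge2$, fix $\beta^\circ\in\Delta_p$, and put

$$c_t=\frac{\|e_t\|^2}{B-1},\qquad W_T=P(Z_T)-\langle\beta^\circ,Z_T\rangle\ge0.$$

Convexity gives $P(Z_t)-P(Z_{t-1})\le\langle\beta_{t+1},Z_t-Z_{t-1}\rangle$. Summing and using (3),

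$$\frac{mB}{B-1}W_T\le\sum_tw_t\langle\beta_t-\beta^\circ,\Gamma_t+c_t\mathbf 1\rangle+\mathrm{Err}_T .$$

Now multiply Lemma 5.4 by $w_t$ and sum over $t$. The left side is nonnegative by summation by parts, because $w_t$ is nonincreasing and $D\ge0$. Adding the two inequalities cancels $\Gamma_t$:

$$\frac{mB}{B-1}W_T\le\sum_tw_t\Big[\langle\beta_t-\beta^\circ,\Gamma^\circ+c_t\mathbf 1\rangle-\lambda\|e_t-e^\circ\|^2\Big]+\mathrm{Err}_T. \tag{10}$$

**Case (ii).** After normalization, the right side of (5) defines a continuous map of $\Delta_p$ into itself. Brouwer's theorem gives a solution $\beta^\circ$. Put $c^\circ=\|e^\circ\|^2/(B-1)$, so that $\beta^\circ=\nabla P(\Gamma^\circ+c^\circ\mathbf 1)$.

For $a>0$, let $\chi(a)=\|\Gamma^\circ+a^2\mathbf 1\|_s$ and $b=\nabla P(\Gamma^\circ+a^2\mathbf 1)\in\Delta_p$. Then

$$\chi'(a)=2a\sum_rb_r,\qquad \chi''(a)\le2\sum_rb_r+4(s-1)\sum_r\frac{a^2b_r}{\Gamma_r^\circ+a^2}\le4s\mu .$$

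Take $a=\sqrt{c_t}$ and $a_0=\sqrt{c^\circ}$. Hölder's inequality and $a^2-a_0^2\ge2a_0(a-a_0)$ give

$$\begin{aligned}\langle\beta_t-\beta^\circ,\Gamma^\circ+c_t\mathbf 1\rangle&\le\chi(a)-\chi(a_0)-\chi'(a_0)(a-a_0)\\&\le2s\mu(a-a_0)^2\le\frac{2s\mu}{B-1}\|e_t-e^\circ\|^2 .\end{aligned}$$

By the condition on $B$, every bracket in (10) is nonpositive, so $W_T=o(S_T)$. By (9), $P(Z_T)$ is eventually at least a positive multiple of $S_T$. Thus $\langle\beta^\circ,Z_T/\|Z_T\|_s\rangle\to1$. Compactness and the equality case of Hölder's inequality give $\beta_T\to\beta^\circ$. The argument applies to every solution of (5), so the solution is unique.

Since $\beta^\circ$ maximizes $\langle\cdot,\Gamma^\circ+c^\circ\mathbf 1\rangle$, inequality (2) gives

$$2\lambda(J(\beta^\circ)-J_*)\le\langle\beta^*-\beta^\circ,\Gamma^\circ\rangle\le c^\circ\sum_r(\beta_r^\circ-\beta_r^*)\le\frac{\mu-1}{B-1}.$$

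If $\beta^\circ$ is optimal, it also maximizes $\langle\cdot,\Gamma^\circ\rangle$. Then $\Gamma^\circ$ is a multiple of $\Gamma^\circ+c^\circ\mathbf 1$. As $c^\circ>0$, all its coordinates are equal, and $\beta^\circ$ is uniform.

**The predictor in cases (i) and (ii).** Sum Lemma 5.4 without weights. Since $\beta_t\to\beta^\circ$, we obtain $\sum_{t\le T}\|e_t-e^\circ\|^2=o(T)$. Hence $h_{T,r}\to-\beta_r^\circ g_r^\circ/\lambda$ in $\mathcal H_r$. By (1), $H_T(x)\to F_{\beta^\circ}(x)$, and the same holds for $F_T(x)$.

**Case (iii).** Take $\beta^\circ=\beta^*$ in (10). Both $\beta_t$ and $\beta^*$ sum to one, so $c_t$ disappears. Since $W_T\ge0$ and $\mathrm{Err}_T=O(1)$,

$$\sum_tw_t\big[\langle\beta^*-\beta_t,\Gamma^*\rangle+\lambda\|e_t-e^*\|^2\big]<\infty .$$

Both terms in the bracket are nonnegative, and $w_t\ge1/(3m^2t)$. By Kronecker's lemma, their time averages tend to zero. Moreover,

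$$\langle\beta^*-\beta_t,\Gamma_t\rangle\le\langle\beta^*-\beta_t,\Gamma^*\rangle+4\|e_t-e^*\| .$$

Thus $\limsup\mathrm{Reg}_T/T\le0$, and Lemma 5.5 gives $R(h_T,\bar\beta_T)\to J_*$. □
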